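# ε-MDPs with Long Horizons: When Does Variation Mislead Q-learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an ε-MDP the transition probabilities vary over time within distance ε of a base model, and the asymptotic error of Q-learning is at most of order $\varepsilon/(1-\gamma)$. For a constant perturbation, the large part of this error is a common shift of all values, which no decision depends on. We ask whether the same holds when the perturbation varies. Under a nondegeneracy assumption, the answer depends only on the transition graph of the optimal policy. Say that this graph *rotates* if the states can be placed on a circle, not all at one point, so that every transition moves forward by less than half a turn. If the graph rotates, the largest ε under which asynchronous Q-learning is guaranteed to find the optimal policy is $\Theta(1-\gamma)$. Otherwise it is $\Theta(1)$. The same condition characterizes the irreducible stochastic matrices for which coordinatewise averaging converges in every update order. Deciding whether a graph rotates is NP-complete.

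**Keywords:** reinforcement learning, Q-learning, ε-MDP, horizon, span seminorm, asynchronous iteration, consensus

## 1. Introduction

Q-learning converges in a stationary environment however unevenly its updates are distributed over the states (Watkins and Dayan, 1992, Tsitsiklis, 1994). Szita, Takács and Lőrincz (2002), building on Kalmár et al. (1998), studied it in ε-MDPs, whose transition probabilities may change at every step but stay ε-close to a base model. They bounded the asymptotic max-norm error by a multiple of $\varepsilon/(1-\gamma)$, where $\gamma$ is the discount factor. Csáji and Monostori (2008) extended the analysis to varying rewards. Li et al. (2022) described a compact set that attracts value iteration with varying parameters.

A max-norm bound of this kind certifies the greedy policy only when ε is of order $1-\gamma$ or smaller. The bound cannot be improved in order, because a constant perturbation can already move the values by that much. But a constant perturbation moves all values by nearly the same amount, and the optimal policy survives up to a threshold that does not depend on the horizon. Is the factor $1/(1-\gamma)$ equally harmless in a varying environment?

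We answer this question with a necessary and sufficient condition. Our main result is that the variation tolerated by Q-learning is either of constant order or of order $1-\gamma$, and that the second case occurs exactly when the transition graph of the optimal policy rotates.

On a rotating graph, a single table can compute the value functions of two environments at once. The two computations follow each other around the circle without mixing, so the agent ends up comparing values that carry different shifts. The harder part of the theorem shows that this is the only obstruction: any sufficiently large disagreement between the errors at different states yields a rotation. This part needs no bound on the relative update frequencies of the states.

Section 2 fixes the model. Section 3 introduces rotations, proves a general theorem on asynchronous averaging, and applies it to Q-learning. Section 4 illustrates the result on three states, and Section 5 treats the complexity of the condition. Section 6 discusses related work and limitations. The appendices contain a stochastic approximation lemma and the main combinatorial lemma.

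## 2. Preliminaries

Let $\langle X,A,R,P\rangle$ be a finite MDP with $n=|X|\ge2$ states, rewards $R(x,a,y)$ and transition probabilities $P(x,a,y)$. We write $\|\cdot\|$ for the max-norm, $\operatorname{sp}(f)=\max f-\min f$ for the span, and $1_x$ for the indicator function of $x$. A function on $X\times A$ is called a *table*.

### 2.1 ε-MDPs

A transition function $P'$ is *ε-close* to $P$ if $\sum_y|P'(x,a,y)-P(x,a,y)|\le\varepsilon$ for all $x,a$. Its dynamic programming operator is the $\gamma$-contraction

$$[T_{P'}Q](x,a)=\sum_yP'(x,a,y)\Big(R(x,a,y)+\gamma\max_bQ(y,b)\Big).$$

The fixed point of $T_P$ is $Q^*$, and $V^*(x)=\max_aQ^*(x,a)$. Both depend on $\gamma$. In an *ε-MDP*, step $t$ uses a transition function $P_t$ that is ε-close to $P$. We allow $P_t$ to depend on the past.

### 2.2 Q-learning and Its Mean Iteration

At time $t$ a *schedule* uses the past to select a state $x_t$, an action distribution $\pi_t$ and learning rates $\alpha_t(a)\in[0,1]$. The state may come from a trajectory or from a restart. Then $a_t\sim\pi_t$ and $y_t\sim P_t(x_t,a_t,\cdot)$ are drawn, and one entry is updated:

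$$Q_{t+1}(x_t,a_t)=(1-\alpha_t(a_t))Q_t(x_t,a_t)+\alpha_t(a_t)\Big(R(x_t,a_t,y_t)+\gamma\max_bQ_t(y_t,b)\Big).$$

Put $\beta_t(x,a)=1_x(x_t)\pi_t(a)\alpha_t(a)$, and fix $\eta\in(0,1]$. A schedule is *admissible* if, with probability one and for all $x,a,b$,

1. $\sum_t\beta_t(x,a)=\infty$ and $\sum_t\alpha_t(a)\beta_t(x,a)<\infty$;
2. $\beta_t(x,a)\ge\eta\,\beta_t(x,b)$ for all sufficiently large $t$.

The first condition is the usual Robbins–Monro condition. The second expresses persistent exploration. It holds, for example, if every action has probability at least $\eta$ and the learning rate does not depend on the action. Neither condition compares different states.

The *mean iteration* associated with a run is

$$\bar Q_{t+1}=\bar Q_t+\beta_t\,(T_{P_t}\bar Q_t-\bar Q_t),\tag{1}$$

where the product is taken entry by entry. By Lemma A.1, $\|Q_t-\bar Q_t\|\to0$ with probability one, whatever the starting time and starting table of the mean iteration.

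## 3. Rotations and Varying Environments

### 3.1 Rotating Graphs

The *graph* of a stochastic matrix $W$ has an edge $x\to y$ whenever $x\ne y$ and $W(x,y)>0$.

**Definition 3.1** *A directed graph on $X$ rotates if there is a nonconstant map $\theta:X\to\mathbb R/\mathbb Z$ such that, for every edge $x\to y$, the increment $\theta(y)-\theta(x)$ lies in $[0,\tfrac12)$ modulo 1.*

A directed cycle of length at least three rotates. So does any graph that is not strongly connected: put $\theta=\frac14$ on a nonempty proper subset that no edge leaves, and $\theta=0$ elsewhere.

On the other hand, two increments add up to less than one. Hence if $x\to y\to x'$ and $\theta(x)=\theta(x')$, then $\theta(y)=\theta(x)$. In particular, the graph of an irreducible reversible chain does not rotate.

For a coloring $\sigma:X\to\{0,1\}$, let $G^\sigma$ be obtained from $G$ by reversing every edge whose ends have different colors.

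**Lemma 3.2** *Let $G$ be strongly connected.*

1. *$G$ rotates if and only if there is a nonconstant coloring $\sigma$ such that no directed cycle of $G^\sigma$ contains a reversed edge.*
2. *If $G$ rotates, there are a partition of $X$ into proper subsets $B_1,\dots,B_q$ and a nonconstant coloring $\sigma_0$ with the following property. Let $\sigma_j$ be obtained from $\sigma_{j-1}$ by flipping the colors on $B_j$. Then $\sigma_j$ is constant on the set consisting of $B_j$ and its out-neighbors.*

**Proof** Write $\theta=(\sigma+h)/2$, with $\sigma(x)\in\{0,1\}$ and $h(x)\in[0,1)$. The condition on an edge $x\to y$ becomes

$$h(y)\ge h(x)\ \text{ if }\sigma(x)=\sigma(y),\qquad h(y)<h(x)\ \text{ if }\sigma(x)\ne\sigma(y).\tag{2}$$

Thus $h$ is nondecreasing along the edges of $G^\sigma$ and strictly increasing along the reversed ones. No cycle can then contain a reversed edge. If $\sigma$ were constant, strong connectivity would make $h$ and $\theta$ constant.

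Conversely, given $\sigma$ as in part 1, number the strongly connected components of $G^\sigma$ in topological order and rescale the numbers into $[0,1)$. This gives an $h$ satisfying (2).

For part 2, take $\sigma_0=\sigma$, and let the $B_j$ be the level sets of $\theta$ in order of nonincreasing $h$. By (2), an out-neighbor outside $B_j$ either started with the color of $B_j$ and has already been flipped, or started with the other color and has not. ■

Note that $\sigma_q=1-\sigma_0$. We continue both sequences by $B_{j+q}=B_j$ and $\sigma_{j+q}=1-\sigma_j$. The property in part 2 then holds for all $j\ge1$.

### 3.2 Boundedness of Asynchronous Averaging

Consider vectors $v_t\in\mathbb R^X$ in which step $t$ changes only the coordinate $x_t$, according to

$$v_{t+1}(x_t)=(1-b_t)v_t(x_t)+b_t\Big(\sum_yw_t(y)v_t(y)+d_t\Big).\tag{3}$$

Here $b_t\in[0,1]$, and $w_t$ is a probability vector with $w_t(y)\ge p>0$ whenever $x_t\to y$ in a fixed graph $G$. There is no discounting, so the disturbances $d_t$ can drive $v_t$ to infinity. The next theorem shows that without a rotation they cannot drive its coordinates apart.

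**Theorem 3.3** *Suppose that $G$ does not rotate. There is a constant $C(n,p)\le(2/p)^{O(n^{10})}$ such that every process (3) with $v_0=0$ and $|d_t|\le d$ satisfies $\operatorname{sp}(v_t)\le C(n,p)\,d$ for all $t$.*

**Proof** The graph is strongly connected, and by scaling we may take $d=1$. In one step the maximum rises by at most 1, the minimum falls by at most 1, and the span grows by at most 1. Let $\Gamma=\sum_{i=1}^{n-1}p^{-i}$.

*Claim: if $s<t$ and $\max v_t>\max v_s+\Gamma$, then every coordinate exceeds $\max v_s$ at some time in $(s,t]$.*

Suppose instead that coordinate $z$ stays at most $c=\max v_s$. Put $\phi(j)=\sum_{i=1}^{n-1-j}p^{-i}$, so that $\phi(0)=\Gamma$ and $\phi(j)=p\phi(j-1)-1\ge0$ for $1\le j<n$. We show that throughout $[s,t]$

$$v(x)\le c+\Gamma-\phi(\operatorname{dist}(x,z)).$$

This holds at time $s$, and it always holds for $x=z$. A vertex at distance $j\ge1$ from $z$ has an out-neighbor at distance $j-1$. Hence its target in (3) is at most $c+\Gamma-p\phi(j-1)+1=c+\Gamma-\phi(j)$. The bound follows by induction and gives $\max v_t\le c+\Gamma$, which proves the claim.

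Now set

$$K=3n^{10},\quad L=n^4(\Gamma+1),\quad \omega_0=2L+3,\quad \omega_{k+1}=\frac{\omega_k+1}{p},\quad S=2\omega_K,$$

and let $C(n,p)=S+2L+1$. Suppose that the span exceeds this constant at some time. Go back to the first time $s$ from which the span has stayed above $S$. Then $S<\operatorname{sp}(v_s)\le S+1$.

Let $s'$ be the first later time at which a coordinate leaves $[\min v_s-L,\max v_s+L]$. The span exceeds $S$ on all of $[s,s']$. Replacing $v$ by $-v$ if necessary, assume that the exit is upward. During $[s,s']$ all coordinates lie between

$$u^-=\min v_s-L-1\qquad\text{and}\qquad u^+=\max v_s+L+1,$$

and $S<u^+-u^-\le S+\omega_0$. Define

$$U_k=[u^+-\omega_k,\infty),\qquad D_k=(-\infty,u^-+\omega_k].$$

Then $U_K\cap D_K=\emptyset$. We check the three conditions of Lemma B.1.

1. If a coordinate enters $U_k$, it has increased, so its target lies in $U_k$. Thus $\sum_yw_t(y)(u^+-v_t(y))\le\omega_k+1$. All terms are nonnegative, so every out-neighbor lies in $U_{k+1}$. The same argument applies to $D_k$.
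2. Since the span exceeds $S$, at every time some coordinate lies in $U_0$ and some coordinate lies in $D_0$.
3. Let $s_0=s$, and let $s_{j+1}$ be the first later time at which the maximum exceeds $\max v_{s_j}+\Gamma$. Each stage raises the maximum by at most $\Gamma+1$, so $s_{n^4}\le s'$. By the claim, every coordinate visits $U_0$ during each $(s_j,s_{j+1}]$.

Lemma B.1 now shows that $G$ rotates, a contradiction. ■

Without disturbances we obtain an exact convergence criterion.

**Theorem 3.4** *Let $W$ be an irreducible stochastic matrix. The iteration $v(x_t)\leftarrow(Wv)(x_t)$ converges for every initial vector and every sequence $(x_t)$ containing each state infinitely often if and only if the graph of $W$ does not rotate.*

**Proof** Let $p$ be the smallest positive entry of $W$. Along any such run the maximum decreases to a limit $m^+$, and the minimum increases to a limit $m^-$. The function $\ell(x)=\limsup_tv_t(x)$ satisfies $\ell\le W\ell$. By irreducibility it is constant, and hence equal to $m^+$.

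If the run does not converge, then $m^+>m^-$. Choose $\rho>0$ so small that the sets

$$U_k=[m^++\rho-2\rho p^{-k},\infty),\qquad D_k=(-\infty,m^--\rho+2\rho p^{-k}]$$

are disjoint for $k=3n^{10}$. Eventually all coordinates lie in $[m^--\rho,m^++\rho]$. From then on, conditions 1 and 2 of Lemma B.1 hold as in the previous proof. Condition 3 holds on a long enough interval because $\ell=m^+$. So the graph rotates.

Conversely, suppose that it rotates, and use Lemma 3.2. Updates in $B_j$ leave the vector $\sigma_j$ fixed, and $\sigma_{j-1}$ differs from $\sigma_j$ only on $B_j$. Every state has a path out of $B_j$, so $n$ sweeps through $B_j$ multiply the norm of such a difference by at most $1-p^n$. Choose finitely many sweeps that take $\sigma_{j-1}$ to within $2^{-j}/3$ of $\sigma_j$.

Start from $\sigma_0$ and perform these sweeps for $j=1,2,\dots$. Updates are non-expansions, so after stage $j$ the vector is within $1/3$ of $\sigma_j$. It therefore does not converge. ■

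### 3.3 Q-learning without a Rotation

We make the following assumption on the base MDP.

**Assumption A.**

1. There are a policy $\pi^*$ and numbers $\Delta>0$ and $\gamma_0<1$ such that $Q^*(x,\pi^*(x))-Q^*(x,a)\ge\Delta$ for all $x$, all $a\ne\pi^*(x)$ and all $\gamma\in[\gamma_0,1)$.
2. The chain $W(x,y)=P(x,\pi^*(x),y)$ has a single recurrent class $Z$. We denote its stationary distribution by $\mu$ and its average reward by $g$.
3. Every state can be reached from every other state under some policy.
4. We have $P(x,a,\cdot)\ne P(x,b,\cdot)$ for some $x,a,b$, and $R(z,\pi^*(z),z)\ne g$ for some $z\in Z$.

The last condition excludes degenerate problems. If rewards depend only on $(x,a)$, its second half says that the reward of $\pi^*$ is not constant on $Z$. Conditions 3 and 4 are needed only in Section 3.4. The graph of $W$ will be called the *optimal graph*, and from now on $\gamma\ge\gamma_0$.

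**Definition 3.5** *The tolerance $\varepsilon^*(\gamma)$ is the supremum of those $\varepsilon\in[0,2]$ with the following property. For every initial table, every ε-MDP and every admissible schedule, with probability one $\pi^*$ is the unique greedy policy of $Q_t$ for all large $t$. The static tolerance $\varepsilon^\circ(\gamma)$ is defined in the same way, with all $P_t$ equal to one fixed ε-close transition function.*

We record some elementary bounds. Stopping the chain when it hits a state $z\in Z$ gives, for every function $f$,

$$|f(x)-f(z)|\le\|f-Wf\|\cdot E_x[\text{hitting time of }z].\tag{4}$$

Since $\|V^*-WV^*\|\le2\|R\|$, the spans of $V^*$ and $Q^*$ are bounded uniformly in $\gamma$. The $\mu$-average of $(1-\gamma)V^*$ is $g$, so $(1-\gamma)V^*\to g$ as $\gamma\to1$.

Let $M>0$ bound the span of $y\mapsto R(x,a,y)+\gamma V^*(y)$ for all $x,a,\gamma$, and put $\delta=M\varepsilon/2$. For every ε-close $P'$,

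$$\|T_{P'}Q^*-Q^*\|\le\delta.\tag{5}$$

By induction, a mean iteration started at $Q^*$ satisfies

$$\|\bar Q_t-Q^*\|\le\frac{\delta}{1-\gamma}.\tag{6}$$

Up to the constant, this is the bound of Szita et al. (2002, Theorem 3.5). We now remove its dependence on the horizon in the span seminorm.

**Theorem 3.6** *Suppose that the optimal graph does not rotate. Let $p_0$ be the smallest positive entry of $W$, and let $C=C(n,p_0/2)$. If*

$$\varepsilon\le\min\Big\{p_0,\ \frac{\eta\Delta}{4(C+1)M}\Big\},$$

*then for every $\gamma$, every ε-MDP and every admissible schedule, with probability one $\pi^*$ is eventually the unique greedy policy and*

$$\limsup_{t\to\infty}\operatorname{sp}(Q_t-Q^*)\le\frac{5(C+1)M}{\eta}\,\varepsilon.$$

**Proof** Start the mean iteration at $Q^*$, at a time after which the exploration condition holds. Write

$$e_t=\bar Q_t-Q^*,\qquad v_t(x)=e_t(x,\pi^*(x)),\qquad u_t(x,a)=e_t(x,a)-v_t(x).$$

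Suppose that $\pi^*$ has been greedy for the mean iteration up to time $t$. By (5) and (6), step $t$ moves $e_t(x,a)$ toward a target of the form

$$\sum_yP_t(x,a,y)v_t(y)+d_t(a),\qquad|d_t(a)|\le2\delta.\tag{7}$$

One $\delta$ accounts for the change of environment, and the other for replacing $\gamma$ by 1.

Each transition probability changes by at most $\varepsilon/2\le p_0/2$. Hence $v$ follows (3), and Theorem 3.3 gives $\operatorname{sp}(v)\le2C\delta$ up to time $t+1$. Every target (7) is therefore within $c=2(C+1)\delta$ of $v_t(x)$. Since $\beta_t(x,\pi^*(x))\le\beta_t(x,a)/\eta$, we get

$$|u_{t+1}(x,a)|\le(1-\beta_t(x,a))|u_t(x,a)|+\beta_t(x,a)\,(1+1/\eta)\,c.$$

By induction, $\|u_{t+1}\|\le2c/\eta\le\Delta/2$. So $\pi^*$ is still greedy at time $t+1$, with margin at least $\Delta/2$.

These bounds thus hold at all times, and $\operatorname{sp}(e_t)\le2C\delta+4c/\eta\le5(C+1)M\varepsilon/\eta$. Lemma A.1 transfers both conclusions to $Q_t$. ■

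The general constant $C$ is very large. For reversible chains, a potential function due to Coppersmith, Tetali and Winkler (1993) gives a much smaller one.

**Proposition 3.7** *Suppose that $W$ is irreducible and reversible, with expected hitting times $H(x,y)\le H$. Then Theorem 3.6 holds with $C$ replaced by $4H$ and $p_0$ replaced by $1/(2H)$.*

**Proof** Coppersmith et al. (1993) proved that reversible chains satisfy

$$H(x,y)+H(y,o)+H(o,x)=H(y,x)+H(x,o)+H(o,y).$$

Fix $o$ and put $f(x)=H(x,o)-H(o,x)$, so that $H(x,y)-H(y,x)=f(x)-f(y)$. The function $\Phi(x,y)=H(x,y)+f(y)-\min f$ is then symmetric and takes values in $[0,2H]$. For $x\ne y$ it satisfies $\sum_{x'}W(x,x')\Phi(x',y)=\Phi(x,y)-1$.

We claim that $|v_t(x)-v_t(y)|\le4\delta\,\Phi(x,y)$ in the previous proof. If this holds at time $t$, then $\operatorname{sp}(v_t)\le8H\delta$, so replacing $P_t$ by $P$ in (7) costs at most $2\delta$. The target of $v_t(x)$ is thus within $4\delta(\Phi(x,y)-1)+4\delta$ of $v_t(y)$ for every $y\ne x$. The claim follows by induction, and it takes the place of Theorem 3.3. ■

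### 3.4 Q-learning with a Rotation

An *instruction* $(x,P',s)$, with $P'$ ε-close to $P$, runs the differential equations

$$\dot Q(x,a)=[T_{P'}Q](x,a)-Q(x,a),\qquad a\in A,$$

for time $s$ and leaves the other entries fixed. A *program* is a finite list of instructions. Programs act as non-expansions, because their Euler steps do. Let $\mathcal R$ be the closure of the set of tables that programs can produce from $Q^*$. Programs map $\mathcal R$ into itself.

To *relax* a set $B\subseteq X$ under $P'$ means to replace the entries on $B\times A$ by the unique solution of $Q=T_{P'}Q$ there, keeping the other entries fixed. One sweep of the instructions $(x,P',1)$, $x\in B$, multiplies the distance to this solution by at most $\gamma+(1-\gamma)\exp(-1)<1$. Hence relaxation also maps $\mathcal R$ into itself.

**Lemma 3.8** *If $\varepsilon<\varepsilon^*(\gamma)$, then $\pi^*$ is greedy for every table in $\mathcal R$.*

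**Proof** Otherwise some program takes $Q^*$ to a table with $Q(x,a)>Q(x,\pi^*(x))$ for some $x,a$. Precede it by sufficiently many sweeps through $X$ under $P$. The longer program produces this inequality, with a fixed positive margin, from every table of norm at most $\|R\|/(1-\gamma)$.

Let Q-learning repeat this program forever, with uniformly random actions and $\alpha_t=1/(t+1)$. The instruction $(x,P',s)$ is executed by taking $x_t=x$ and $P_t=P'$ until the accumulated sum of $\alpha_t/|A|$ reaches $s$. This schedule is admissible for every $\eta$.

Its mean iteration, started at $Q^*$, stays in the ball above. It is an Euler scheme with vanishing steps for finitely many Lipschitz vector fields, so its error over one repetition tends to zero. By Lemma A.1, with probability one $Q_t$ prefers $a$ to $\pi^*(x)$ at the end of every late repetition. This contradicts $\varepsilon<\varepsilon^*(\gamma)$. ■

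We need only two environments. Let $P^0=P$. With $z$ as in Assumption A, let $P^1$ differ from $P$ only in the row

$$P^1(z,\pi^*(z),\cdot)=(1-\varepsilon/2)\,W(z,\cdot)+(\varepsilon/2)\,1_z.$$

For $i\in\{0,1\}$, let $W^i$ and $V^i$ be the transition matrix and value function of $\pi^*$ under $P^i$. For a coloring $\sigma$, write $V^\sigma(x)=V^{\sigma(x)}(x)$. The next lemma shows that one table can carry both value functions.

**Lemma 3.9** *Suppose that the optimal graph is strongly connected and rotates, and that $\varepsilon<\varepsilon^*(\gamma)$. With the notation of Lemma 3.2, $\mathcal R$ contains the table*

$$Q'(x,a)=\sum_yP^{\sigma_j(x)}(x,a,y)\big(R(x,a,y)+\gamma V^{\sigma_j}(y)\big),\qquad x\in B_j,\ 1\le j\le q.$$

*It also contains the table $Q''$ defined in the same way with $1-\sigma_j$ in place of $\sigma_j$.*

**Proof** Let $c_j$ be the value of $\sigma_j$ on $B_j$. Starting from $Q^*$, relax $B_j$ under $P^{c_j}$ for $j=1,2,\dots$. All the resulting tables lie in $\mathcal R$, so $\pi^*$ is greedy for them. Let $V_j$ be the state values after stage $j$, and let $E_j=V_j-V^{\sigma_j}$.

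Outside $B_j$ we have $E_j=E_{j-1}$. On $B_j$ and its out-neighbors, $V^{\sigma_j}$ agrees with $V^{c_j}$. Therefore $E_j=\gamma W^{c_j}E_j$ on $B_j$. It follows that $\|E_j\|\le\|E_{j-1}\|$, and that $|E_j|\le\gamma\|E_{j-1}\|$ on $B_j$.

Each pass of $q$ stages thus multiplies the error by at most $\gamma$, so $E_j\to0$. The tables after odd passes converge to $Q'$, and those after even passes converge to $Q''$. ■

**Theorem 3.10** *Let Assumption A hold. As $\gamma\to1$, the static tolerance satisfies $\varepsilon^\circ(\gamma)=\Theta(1)$, whereas*

$$\varepsilon^*(\gamma)=\begin{cases}\Theta(1-\gamma)&\text{if the optimal graph rotates,}\\ \Theta(1)&\text{otherwise.}\end{cases}$$

*The implied constants depend only on the base MDP and $\eta$.*

**Proof** *Lower bounds.* Let $P'$ be a fixed ε-close transition function. Let $W'$ be the chain of $\pi^*$ under $P'$, and let $v$ be the resulting change in the value of $\pi^*$. By (5), $v=\gamma W'v+d$ with $\|d\|\le\delta$, so $\|v-W'v\|\le2\delta$. Expected hitting times of $z$ stay bounded for $W'$ near $W$. Applying (4) to $W'$ gives $\operatorname{sp}(v)=O(\varepsilon)$, uniformly in $\gamma$.

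The action gaps therefore change by $O(\varepsilon)$. For ε below a constant, $\pi^*$ remains the unique optimal policy and Q-learning finds it. This proves the static claim.

In a varying environment, (6) and Lemma A.1 give $\varepsilon^*(\gamma)\ge\min\{2,\Delta(1-\gamma)/M\}$. Without a rotation, Theorem 3.6 gives a positive lower bound independent of $\gamma$.

*Upper bound.* Suppose that the graph rotates but $\varepsilon^*(\gamma)/(1-\gamma)$ is unbounded. Then there is a sequence of pairs $(\gamma,\varepsilon)$ with

$$\varepsilon<\varepsilon^*(\gamma),\qquad\gamma\to1,\qquad\varepsilon\to0,\qquad\Lambda:=\frac{\varepsilon}{1-\gamma}\to\infty.$$

All limits below are taken along this sequence. Subtracting the two Bellman equations gives

$$V^1-V^0=\frac\varepsilon2\Big(R(z,\pi^*(z),z)-(1-\gamma)V^*(z)\Big)(I-\gamma W^1)^{-1}1_z.$$

The rows of $(1-\gamma)(I-\gamma W^1)^{-1}$ are probability vectors whose limit points are stationary for $W$. They therefore converge to $\mu$, and

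$$\frac{V^1(x)-V^0(x)}{\Lambda}\to\lambda:=\frac{\mu(z)}2\big(R(z,\pi^*(z),z)-g\big)\ne0\qquad\text{for all }x.\tag{8}$$

Since $\operatorname{sp}(Q^*)$ is bounded, Lemma 3.8 shows that every limit $e$ of tables $(Q-Q^*)/\Lambda$ with $Q\in\mathcal R$ satisfies

$$e(x,a)\le e(x,\pi^*(x)).\tag{9}$$

*Case 1: $Z\ne X$.* Form one table from $Q^*$ by relaxing $Z$ under $P^1$. Form another by relaxing $X$ under $P^1$ and then $Z$ under $P^0$. The first has state values $V^1$ on $Z$ and $V^0$ elsewhere. The second has $V^0$ on $Z$ and $V^1$ elsewhere.

By (5) and (8), for $x\in Z$ their rescaled errors converge to $\lambda P(x,a,Z)$ and $\lambda(1-P(x,a,Z))$. Both satisfy (9), so $P(x,a,Z)=P(x,\pi^*(x),Z)=1$ for all $x\in Z$ and all $a$. No policy can then leave $Z$, contrary to Assumption A.

*Case 2: $Z=X$.* By (5) and (8), the rescaled errors of the tables in Lemma 3.9 converge to

$$e'(x,a)=\lambda\sum_yP(x,a,y)\sigma_j(y)\quad(x\in B_j),\qquad e''=\lambda-e'.$$

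The function $e'(x,\pi^*(x))=\lambda(1-\sigma_0(x))$ is not constant.

Because $\pi^*$ is greedy throughout $\mathcal R$, an instruction $(x,P,s)$ acts linearly on $Q-Q^*$ there. As $\gamma\to1$, this linear map tends to $\exp(sF_x)$, where $F_xe$ vanishes at states other than $x$ and

$$[F_xe](x,a)=\sum_yP(x,a,y)\,e(y,\pi^*(y))-e(x,a).$$

Let $\Pi$ be any finite product of maps $\exp(sF_x)$ with $s\ge0$. Both $\Pi e'$ and $\Pi e''$ satisfy (9). Their sum is the constant $\lambda$, because $\Pi$ fixes constants. So equality holds in (9), and $\Pi e'$ does not depend on the action.

Let $\mathcal V$ be the linear span of all the tables $\Pi e'$. Its elements can be regarded as functions of the state alone. It is invariant under every $\exp(sF_x)$, and hence under every $F_x$. For $f\in\mathcal V$ we therefore have

$$F_xf=(Wf-f)(x)\,1_x\in\mathcal V.$$

Since $e'$ is nonconstant and $W$ is irreducible, $We'\ne e'$. So $\mathcal V$ contains some indicator $1_y$. If $x\to y$, it also contains $F_x1_y=W(x,y)1_x$. By strong connectivity it contains every indicator.

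Consequently $[F_x1_y](x,a)=P(x,a,y)-1_y(x)$ is independent of $a$ for all $x$ and $y$. This again contradicts Assumption A. ■

**Remark 3.11** The failure uses two environments that differ in one row, and the switching times are fixed in advance. The construction in Lemma 3.8 works equally well with learning rate $1/k$ at the $k$-th update of each state. It can also be run along a single trajectory, by using learning rate zero while waiting to reach the next required state.

## 4. Illustration: a Three-state Cycle

Let $X=\{0,1,2\}$. The action *go* moves from $x$ to $x+1$ modulo 3, and the action *stay* does not move. Choosing *go* at state 0 earns 1, and all other rewards are 0. The optimal policy always chooses *go*, with action gap $(1-\gamma)V^*(x)\ge\gamma^2/3$. Assumption A holds and $\theta(x)=x/3$ is a rotation, so the tolerance is $\Theta(1-\gamma)$.

The mechanism is easy to follow. In the environment $P^1$, the action *go* at state 0 occasionally earns its reward without moving. This raises all values by about $\varepsilon/(9(1-\gamma))$. Mark a state by 1 when it carries the raised value. Updating states 1, 2 and 0 in turn gives

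$$(0,0,1)\to(0,1,1)\to(0,1,0)\to(1,1,0)\to\cdots,$$

and neither mark ever disappears. When a marked state is updated toward an unmarked successor, the value of *go* falls while the value of *stay* lags behind. If $\varepsilon/(1-\gamma)$ is large, *stay* becomes greedy. The greedy policy then earns nothing from that state.

Now change the base model so that *go* at state 1 slips back to state 0 with a fixed small probability. The edges $0\to1\to0$ force $\theta(0)=\theta(1)$. The path $1\to2\to0$ then forces $\theta$ to be constant. One backward edge has changed the tolerance from $\Theta(1-\gamma)$ to $\Theta(1)$, although the chain is still not reversible.

## 5. The Complexity of Recognizing Rotations

Every strongly connected graph is the optimal graph of an MDP satisfying Assumption A: in the construction above, let *go* follow a uniformly random outgoing edge. The next theorem therefore shows that it is NP-hard to distinguish the two cases of Theorem 3.10.

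**Theorem 5.1** *Deciding whether a strongly connected directed graph rotates is NP-complete.*

**Proof** The coloring in Lemma 3.2 is a certificate. For hardness we use the theorem of Khanna, Linial and Safra (2000) that it is NP-hard to distinguish 3-colorable graphs from graphs that are not 4-colorable. Joining components by bridges preserves both properties, so we may assume that the input graph $G_0$ is connected.

For each vertex $u$ of $G_0$, create a directed triangle $u_0\to u_1\to u_2\to u_0$. For each ordered pair $(u,v)$ of adjacent vertices, add the edges $u_1\to v_0\to u_2$. The resulting graph $G$ is strongly connected.

If $\chi$ is a proper coloring of $G_0$ by $\{0,1,2\}$, put $\theta(u_i)=(\chi(u)+i)/3$. All increments are $0$ or $1/3$, so $G$ rotates.

Conversely, let $\theta$ be a rotation of $G$. Let $I_u$ be the closed forward arc from $\theta(u_1)$ to $\theta(u_2)$, whose length is less than $1/2$. For a neighbor $v$ of $u$, the increments along $u_1\to v_0\to u_2$ add up to less than 1. Hence $\theta(v_0)\in I_u$.

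The increments around a triangle add up to 0 or 1. In the first case the triangle collapses to a point. In the second case all three increments are positive, so $\theta(u_0)\notin I_u$. If the triangle of $u$ collapses and $v$ is a neighbor, then $\theta(v_0)=\theta(u_0)\in I_v$, so the triangle of $v$ collapses to the same point. By connectedness, $\theta$ would be constant. Hence no triangle collapses.

Place each $u$ at $\theta(u_0)$, and split the circle into $[0,\frac12)$ and $[\frac12,1)$. Adjacent vertices have different positions. Within its own half, $u$ cannot have neighbors on both sides, because the short arc $I_u$ would then contain $\theta(u_0)$. Color $u$ by its half and by whether it has a later neighbor in that half. This is a proper 4-coloring of $G_0$. ■

## 6. Conclusions

Under Assumption A, we have determined when the horizon factor in the ε-MDP bound affects decisions. It can be removed from the policy guarantee exactly when the optimal graph does not rotate, and no intermediate dependence on the horizon occurs. Szita et al. (2002) distinguished their model from the bounded-parameter MDPs of Givan et al. (2000), where the environment is uncertain but fixed. Theorem 3.10 quantifies this distinction: on a rotating graph, variation lowers the tolerance by a full factor of the horizon.

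Asynchronous averaging has a long history. Convergence is known under bounds on delays and update intervals (Lubachevsky and Mitra, 1986, Bertsekas and Tsitsiklis, 1989), under uniform connectivity (Moreau, 2005), and under balanced interactions (Hendrickx and Tsitsiklis, 2013). It is also well known that convergence can fail without such hypotheses. Avrachenkov et al. (2020) give sufficient conditions for products of coordinate-update matrices that arise in computing stationary distributions. To our knowledge, the exact criterion in Theorem 3.4 and the disturbance bound in Theorem 3.3 are new.

Blondel and Olshevsky (2014) characterize the finite sets of stochastic matrices all of whose products reach consensus, and prove that recognizing them is NP-hard. That is a different property from ours. Repeating a single coordinate update does not in general give consensus, and we require only that each coordinate be updated infinitely often. Theorem 5.1 is also related to the hardness results of Larose et al. (2018) for surjective homomorphisms to fixed reflexive tournaments. In reinforcement learning, Antrobius and Zhang (2026) study another effect of unequal update rates, the instability of differential TD learning in a stationary environment.

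The results have three limitations.

- The tolerance is a worst case over admissible schedules. The failing schedule concentrates on different states at different times, and we do not claim failure when all states are updated at comparable rates.
- The constant $C(n,p)$ has not been optimized. We obtain a constant linear in the hitting time only for reversible chains.
- Problems with several optimal policies, or with action gaps that vanish as $\gamma\to1$, are not covered.

## Appendix A. Removing the Sampling Noise

The following is a standard stochastic approximation argument.

**Lemma A.1** *For an admissible schedule, with probability one every solution of (1), started at any time from any table, satisfies $\|Q_t-\bar Q_t\|\to0$.*

**Proof** Both sequences are bounded. Write

$$Q_{t+1}=Q_t+\beta_t(T_{P_t}Q_t-Q_t)+\xi_t.$$

The $\xi_t(x,a)$ are martingale differences whose conditional variances are at most a constant times $\alpha_t(a)\beta_t(x,a)$. These are summable, so $\sum_t\xi_t$ converges with probability one. On that event $\rho_t=\sum_{s\ge t}\xi_s\to0$.

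The bounded sequence $Y_t=Q_t+\rho_t-\bar Q_t$ satisfies

$$Y_{t+1}=(1-\beta_t)Y_t+\beta_t\big(T_{P_t}Q_t-T_{P_t}\bar Q_t+\rho_t\big).$$

The last bracket has norm at most $\gamma\|Y_t\|+2\|\rho_t\|$. Since $\sum_t\beta_t(x,a)=\infty$ for every entry, $\limsup\|Y_t\|\le\gamma\limsup\|Y_t\|$. Hence $Y_t\to0$. ■

## Appendix B. Extracting a Rotation from a Persistent Oscillation

This appendix proves the lemma used in Theorems 3.3 and 3.4. Step 3 counts sign changes around cycles, an idea familiar from cyclic feedback systems (Mallet-Paret and Smith, 1990).

We say that a vertex $x$ *is in* a set $U$ at time $t$ if $v_t(x)\in U$. It *enters* $U$ at time $t$ if, in addition, $v_{t-1}(x)\notin U$.

**Lemma B.1** *Let $G$ be strongly connected on $n\ge2$ vertices, and let $K=3n^{10}$. Let $U_0\subseteq\dots\subseteq U_K$ and $D_0\subseteq\dots\subseteq D_K$ be subsets of $\mathbb R$ with $U_K\cap D_K=\emptyset$. Let $(v_t)_{t\in I}$ be vectors indexed by a finite interval of integers, such that consecutive vectors differ in at most one coordinate. Suppose that*

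1. *if $k<K$, $x\to y$, and $x$ enters $U_k$ at time $t$, then $y$ is in $U_{k+1}$ at time $t$, and likewise for $D_k$;*
2. *at every time some vertex is in $U_0$ and some vertex is in $D_0$;*
3. *$I$ is the union of $n^4$ consecutive intervals, in each of which every vertex visits $U_0$.*

*Then $G$ rotates.*

**Proof** For a vertex $x$, a level $k$ and a time interval $J$, form a word by writing $+$ at each time when $x$ is in $U_k$, and $-$ at each time when it is in $D_k$. A *run* is a maximal block of equal letters. Let $N_k(x,J)$ be the number of runs. Lowering the level deletes letters, so $N_k$ is nondecreasing in $k$.

Every run except the first begins with an entry. Condition 1 therefore gives

$$N_{k+1}(y,J)\ge N_k(x,J)-1\qquad\text{whenever }x\to y.\tag{10}$$

*Step 1: dividing time into rounds.* We first prove a spreading property. Suppose that $J$ is the union of consecutive intervals $J_1,\dots,J_n$, and that no vertex stays in $D_n$ throughout any $J_i$. Then every vertex visits $D_n$ during $J$.

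To see this, choose a vertex $x_0$ that is in $D_0$ at the end of $J$. Take a path $x_0\to\dots\to x_l$, with $l<n$, to any given vertex. Suppose that $j<l$ and that $x_j$ is in $D_j$ at some time in $J_{n-j}\cup\dots\cup J_n$. It is outside $D_j$ at some time in $J_{n-j-1}$, so it enters $D_j$ during $J_{n-j-1}\cup\dots\cup J_n$. At that moment $x_{j+1}$ is in $D_{j+1}$. The property follows by induction, and it holds equally for $U$.

Call an interval *complete* if every vertex visits both $U_n$ and $D_n$ during it. We obtain two facts.

- The union of $n$ consecutive intervals from condition 3 is complete, by the spreading property.
- If $N_{K-n}(x,J)\ge n(n+1)$ for some $x$, then $J$ is complete. Indeed, cut $J$ into $n$ pieces, each with at least $n+1$ runs of $x$. By (10), every vertex visits both $U_K$ and $D_K$ in each piece, so the spreading property applies to both signs.

Starting at the beginning of $I$, repeatedly cut off the shortest complete interval, and call it a *round*. By the first fact there are at least $m=n^3$ rounds. Let the first $m$ end at times $t_1<\dots<t_m$. By the second fact and minimality, each vertex has at most $n(n+1)$ runs per round at any level up to $K-n$.

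*Step 2: choosing stable levels.* Let $N_k(x,t)$ count the runs from the beginning of $I$ to time $t$. For $n\le k\le K-n$, the integer

$$\sum_x\sum_{r=1}^mN_k(x,t_r)$$

is nondecreasing in $k$ and lies between $1$ and $nm^2\cdot n(n+1)\le2n^9$. The levels $n,2n,\dots,(2n^9+1)n$ all lie in this range, so two consecutive ones give the same sum. Call them $k$ and $k+n$. Then every $N_\ell(x,t_r)$ is independent of $\ell\in[k,k+n]$.

Deleting an entire run from a word reduces its number of runs. We conclude:

> (∗) For $k\le\ell\le k+n$, every run of the level-$\ell$ word of $x$ up to time $t_r$ contains a letter of the level-$k$ word.

For $t\ge t_1$, let $s_\ell(x,t)$ be the last letter of the level-$\ell$ word up to time $t$. By (∗), $s_\ell(x,t_r)$ is also independent of $\ell\in[k,k+n]$. Say that $x$ *switches at level $\ell$* when $s_\ell(x,\cdot)$ changes. A switch requires the coordinate to change, so two different vertices never switch at the same time.

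*Step 3: choosing a round in which switches alternate.* For an edge $x\to y$ and $k\le\ell<k+n$, define

$$\Psi^\ell_{xy}(t)=N_{\ell+1}(y,t)-N_\ell(x,t)-\mathbf 1\{s_\ell(x,t)\ne s_{\ell+1}(y,t)\}.$$

By condition 1, a switch of $x$ always takes the two letters from disagreement to agreement. This leaves $\Psi$ unchanged. A switch of $y$ from agreement to disagreement also leaves $\Psi$ unchanged. A switch of $y$ from disagreement to agreement raises it by 2. So $\Psi$ is nondecreasing.

At the times $t_r$, the value of $\Psi^\ell_{xy}$ does not depend on $\ell$. If we sum these values around a simple directed cycle, the run counts cancel, and the sum lies in $[-n,0]$. Every edge lies on such a cycle. Hence each $\Psi^\ell_{xy}$ rises by at most $n$ between $t_1$ and $t_m$. It changes in at most $n/2$ rounds, and these rounds do not depend on $\ell$.

There are at most $n(n-1)$ edges, and $n^2(n-1)/2<m-1$. So there is an $r$ such that every $\Psi^\ell_{xy}$ is constant on $[t_r,t_{r+1}]$. In this round, the level-$\ell$ switches of $x$ and the level-$(\ell+1)$ switches of $y$ alternate. The vertex $y$ goes first if the two letters agree at time $t_r$, and $x$ goes first otherwise.

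*Step 4: reading off the rotation.* Color each vertex by $\sigma(x)=s_k(x,t_r)$. By condition 2, this coloring is nonconstant. Let $\tau_\ell(x)$ be the time of the first level-$\ell$ switch of $x$ after $t_r$. The round is complete, so $\tau_\ell(x)\le t_{r+1}$.

For an edge $x\to y$ whose ends have the same color, Step 3 gives

$$\tau_{\ell+1}(y)<\tau_\ell(x),\qquad k\le\ell<k+n.\tag{11}$$

For an edge $x\to y$ whose ends have different colors, we claim that

$$\tau_k(x)<\tau_\ell(y),\qquad k\le\ell\le k+n.\tag{12}$$

Since $\tau_k(y)\ge\tau_{k+1}(y)$, it suffices to treat $\ell>k$. By symmetry, let $\sigma(x)=-$ and $\sigma(y)=+$. Then $\tau=\tau_k(x)$ is the first visit of $x$ to $U_k$ after $t_r$. At that time $y$ is in $U_{k+1}$, so $s_\ell(y,\tau)=+$.

If $\tau_\ell(y)\le\tau$, then $y$ has switched at least twice at level $\ell$ by time $\tau$. By alternation, $x$ has switched at least twice at level $\ell-1$ during $(t_r,\tau)$. The $+$ run between its first two switches contains no visit to $U_k$. This contradicts (∗) at time $t_{r+1}$, and proves (12).

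Finally, suppose that a simple directed cycle of $G^\sigma$ contains a reversed edge. Assign to each vertex of the cycle the level $k+j$, where $j\le n-1$ is the number of unreversed edges traversed since the last reversed one. Attach to the vertex its first switching time at that level. By (11) and (12), these times strictly decrease along every edge of the cycle, which is impossible. By Lemma 3.2, $G$ rotates. ■

## References

D. Antrobius and S. Zhang. On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874, 2026.

K. Avrachenkov, P. Brown, and N. Litvak. Red light green light method for solving large Markov chains. arXiv:2008.02710, 2020.

D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

V. D. Blondel and A. Olshevsky. How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. *SIAM Journal on Control and Optimization*, 52(5):2707–2726, 2014.

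D. Coppersmith, P. Tetali, and P. Winkler. Collisions among random walks on a graph. *SIAM Journal on Discrete Mathematics*, 6(3):363–374, 1993.

B. Cs. Csáji and L. Monostori. Value function based reinforcement learning in changing Markovian environments. *Journal of Machine Learning Research*, 9:1679–1709, 2008.

R. Givan, S. M. Leach, and T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence*, 122:71–109, 2000.

J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control*, 58(1):214–218, 2013.

Z. Kalmár, Cs. Szepesvári, and A. Lőrincz. Module-based reinforcement learning: Experiments with a real robot. *Machine Learning*, 31:55–85, 1998.

S. Khanna, N. Linial, and S. Safra. On the hardness of approximating the chromatic number. *Combinatorica*, 20(3):393–415, 2000.

B. Larose, B. Martin, and D. Paulusma. Surjective H-colouring over reflexive digraphs. In *Proceedings of STACS*, 2018.

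S. H. Q. Li, A. Adjé, P.-L. Garoche, and B. Açıkmeşe. Set-based value operators for non-stationary and uncertain Markov decision processes. arXiv:2207.07271, 2022.

B. Lubachevsky and D. Mitra. A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius. *Journal of the ACM*, 33(1):130–150, 1986.

J. Mallet-Paret and H. L. Smith. The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *Journal of Dynamics and Differential Equations*, 2:367–421, 1990.

L. Moreau. Stability of multiagent systems with time-dependent communication links. *IEEE Transactions on Automatic Control*, 50(2):169–182, 2005.

I. Szita, B. Takács, and A. Lőrincz. ε-MDPs: Learning in varying environments. *Journal of Machine Learning Research*, 3:145–174, 2002.

J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

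C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.
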